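# The Star-Star Concentrator Location Problem: A Short Proof of the Performance Bound

Claude

*Autonomous unpublished manuscript*

Mirzaian's approximation algorithm for the star-star concentrator location problem (SSCLP) returns a network of cost $\bar z$ and a lower bound $\underline z$. He showed that $\bar z\le k\underline z$, where $k$ is the concentrator capacity, when the costs are non-negative and postoptimization does not increase cost. A short, self-contained proof of this bound is given. Once the concentrator variables are multiplied by $k$, the points of the linear relaxation are flows in the star-star network itself. One cycle argument then replaces the elimination of variables, the reduction to a transportation problem, and the primal-dual algorithm. The running time, on which the bound does not depend, is derived in an appendix.

## I. INTRODUCTION

In SSCLP, each of the terminals $T_1,\dots,T_n$ must be connected either to a central site $C_0$ or to a concentrator opened at one of the sites $C_1,\dots,C_m$. A concentrator serves at most $k$ terminals, while the central site serves any number. Connecting $T_i$ to $C_j$ costs $c_{ij}$. Opening a concentrator at $C_j$, together with its line to $C_0$, costs $d_j$. A cheapest network is sought.

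The problem is strongly NP-hard already for $k=3$ [8]. Mirzaian [7] gave a Lagrangian algorithm whose upper and lower bounds are within a factor $k$ of each other. This is the main result of [7], stated there as Theorems 5 and 6. For later work on SSCLP see [6], and for constant factors in the related metric facility location problem see [1].

The proof in [7], the only one known to us, spends its effort on finding an optimum of the relaxation that can be rounded. It first eliminates the concentrator variables, according to the signs of their costs, by a device like that of Balinski [2], and proves that the old and new programs are equivalent. It then adds a slack node to obtain a transportation problem. Finally it quotes the primal-dual algorithm for an integral optimum.

We omit all three steps. Lemma 1 below shows in a few lines that *every* vertex of the relaxation can be rounded. The lemma does not mention costs, so there are no sign cases, no auxiliary programs, and no dual variables. The only outside fact used for the bound is that a linear function on a nonempty polytope attains its minimum at a vertex.

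The tools are classical. Perturbation around a cycle is the usual proof of integrality for matchings and flows (see, e.g., [9, Chap. 18]), and once the network has been written down, Lemma 1 is also a case of [4]. The simplification comes from applying this argument to the rescaled relaxation itself. The rounding rule and the passage from one iteration to the whole algorithm are Mirzaian's, and they are proved again here.

## II. NOTATION AND FORMULATION

Throughout, $k$ is a positive integer and $c,d\ge0$. Let $Q$ be the set of real pairs $(x,y)$ satisfying

$$
\begin{aligned}
&\text{(i)} && \sum_{j=0}^m x_{ij}=1, && 1\le i\le n;\\
&\text{(ii)} && \sum_{i=1}^n x_{ij}\le ky_j, && 1\le j\le m;\\
&\text{(iii)} && y_j\le 1, && 1\le j\le m;\\
&\text{(iv)} && x_{ij}\ge 0, && 1\le i\le n,\ 0\le j\le m.
\end{aligned}
$$

All coordinates lie in $[0,1]$, and connecting every terminal to $C_0$ gives a point of $Q$. Thus $Q$ is a nonempty polytope. Its integral points are the feasible *networks*: $x_{ij}=1$ means that $T_i$ is connected to $C_j$, and $y_j=1$ means that $C_j$ is open.

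Problem P is to minimize $cx+dy$ over the networks. Its relaxation $\bar{\mathrm P}$ is to minimize $cx+dy$ over $Q$. The optimal values are written $v(\mathrm P)$ and $v(\bar{\mathrm P})$. For multipliers $\beta=(\beta_{ij})$, the Lagrangian used by the algorithm is

$$
L_\beta(x,y)=cx+dy+\sum_{i=1}^n\sum_{j=1}^m\beta_{ij}(x_{ij}-y_j).
$$

Collecting terms, we write it as $\bar cx+\bar dy$. We call $(x,y)\in Q$ a *grid point* if $x$ and $ky$ are integral.

## III. THE VERTICES OF THE RELAXATION

**Lemma 1.** Every vertex of $Q$ is a grid point.

*Proof.* Take one node for each $T_i$ and one for each $C_j$. Given $(x,y)$, send

$$
\begin{array}{ll}
x_{ij} & \text{along an arc } T_i\to C_j \quad (j\ge0),\\[2pt]
ky_j & \text{along an arc } C_j\to C_0 \quad (j\ge1),\\[2pt]
ky_j-\sum_i x_{ij} & \text{along an arc } C_0\to C_j \quad (j\ge1).
\end{array}
$$

This is an affine bijection from $Q$ onto the set of non-negative flows in which every arc $C_j\to C_0$ carries at most $k$, and the net outflow is $1$ at each terminal, $0$ at each concentrator site, and $-n$ at $C_0$.

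Suppose that $(x,y)\in Q$ is not a grid point, so that some arc carries a fractional amount. All net outflows are integers, so no node meets exactly one fractional arc. Hence the fractional arcs contain a cycle when directions are ignored (possibly a cycle of two arcs). Traverse it, adding $\varepsilon$ on forward arcs and subtracting $\varepsilon$ on backward arcs. No net outflow changes. The arc bounds are integers, so they hold strictly on the cycle and survive for small $\varepsilon$ of either sign. Thus $(x,y)$ is the midpoint of two other points of $Q$, and is not a vertex. ∎

## IV. THE APPROXIMATION PROCEDURE

By Lemma 1, some grid point minimizes $L_\beta$ over $Q$. The following procedure is therefore well defined.

**Procedure PR($\beta$)**

*Step 1.* Choose a grid point $(x,\bar y)$ minimizing $L_\beta$ over $Q$. Put $\mathrm{LB}(\beta)=L_\beta(x,\bar y)$.

*Step 2.* Put $y_j=\lceil\bar y_j\rceil$ for each $j$. Return $(x,y)$ and $\mathrm{UB}(\beta)=cx+dy$.

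*End.*

In [7] one particular $\bar y$ is prescribed. With $n_j=\sum_i x_{ij}$, it is

$$
\bar y_j=n_j/k\ \text{ if }\bar d_j\ge0,\qquad \bar y_j=1\ \text{ if }\bar d_j<0. \tag{1}
$$

For fixed $x$, this selects a cheapest endpoint of the interval $[n_j/k,1]$ allowed for $\bar y_j$. It therefore turns any minimizing grid point into a minimizing grid point, and the procedure of [7] is a case of the one above. The next result is Theorem 5 of [7].

**Theorem 1.** Let $c,d\ge0$. For any choice in Step 1,

(i) $\mathrm{LB}(\beta)\le v(\mathrm P)\le \mathrm{UB}(\beta)$ for every $\beta\ge0$;

(ii) $\mathrm{UB}(0)\le k\,\mathrm{LB}(0)$;

(iii) $v(\mathrm P)\le k\,v(\bar{\mathrm P})$.

*Proof.* (i) An optimal network lies in $Q$ and satisfies $x_{ij}\le y_j$, so $L_\beta$ is at most $v(\mathrm P)$ there. This gives the first inequality. Rounding $\bar y$ upward preserves the constraints of $Q$, so Step 2 returns a network. This gives the second.

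(ii) Since $k\bar y_j$ is an integer not less than $\bar y_j$, we have $\lceil\bar y_j\rceil\le k\bar y_j$. Hence

$$
\mathrm{UB}(0)=cx+dy\le k(cx+d\bar y)=k\,\mathrm{LB}(0).
$$

(iii) Combine (i) and (ii) with $\mathrm{LB}(0)=v(\bar{\mathrm P})$. ∎

## V. THE APPROXIMATION ALGORITHM

Mirzaian's algorithm has the following form. He chooses the multipliers by subgradient steps, but neither that rule nor the stopping rule affects the proof.

**Algorithm NETWORK**

1. Run PR($\beta^t$) for $t=1,\dots,N$, where $N\ge1$ and $\beta^1=0$. Postoptimize each network obtained, that is, replace it by a network of no greater cost.
2. Put $\underline z=\max_t \mathrm{LB}(\beta^t)$.
3. Take the cheapest of the postoptimized networks. Keeping its concentrators, reconnect the terminals optimally. Let $\bar z$ be the resulting cost.

*End.*

The reported performance is $\eta=(\bar z-\lceil\underline z\rceil)/\lceil\underline z\rceil$. The next result contains Theorem 6 of [7].

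**Theorem 2.** Let $c,d\ge0$. Then NETWORK gives $\bar z\le k\underline z$. Hence $\eta\le k-1$, unless $\underline z=\bar z=0$. If the multipliers are non-negative, then also $\underline z\le v(\mathrm P)\le\bar z$.

*Proof.* The first iteration and Theorem 1(ii) give

$$
0\le\bar z\le \mathrm{UB}(0)\le k\,\mathrm{LB}(0)\le k\underline z\le k\lceil\underline z\rceil .
$$

The last assertion follows from Theorem 1(i) and the fact that $\bar z$ is the cost of a network. ∎

This completes the proof of the bound. For the case in which $C_j$ is located at $T_j$, two refinements are used in [7] and justified there by reference to [8]. First, the multipliers $\beta_{jj}$ may be negative. Second, the postoptimization closes empty concentrators and makes *exchanges*: if $T_i$ is connected to a concentrator $C_j$ while $T_j$ is connected to some $C_l$ with $l\ne j$, the two terminals trade places. For completeness we verify both refinements under the condition

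$$
m\le n,\qquad c_{jj}+c_{il}\le c_{ij}+c_{jl}\quad(1\le i\le n,\ 1\le j\le m,\ 0\le l\le m). \tag{2}
$$

It holds whenever $C_j$ is located at $T_j$ and the connection costs are distances.

**Proposition 1.** Under (2), this postoptimization does not increase cost, and $\mathrm{LB}(\beta)\le v(\mathrm P)$ whenever $\beta_{ij}\ge0$ for all $i\ne j$. Thus all conclusions of Theorem 2 hold with both refinements.

*Proof.* Exchanges do not increase cost, by (2), and neither do closings, since $d\ge0$. Each exchange increases the number of indices $j$ with $x_{jj}=1$. Repeating the two operations on an optimal network therefore ends in an optimal network with $x_{jj}=y_j$ for all $j$. There $L_\beta\le v(\mathrm P)$, whatever the signs of the $\beta_{jj}$. ∎

## VI. CONCLUDING REMARKS

The performance bound has been derived from a single property of the polytope $Q$. We add three observations.

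(i) Any basic optimal solution of the relaxation may be used in Step 1 of PR($\beta$). The proof also covers unequal positive integer capacities $k_j$: send $k_jy_j$ from $C_j$ to $C_0$, and the factor becomes $\max_j k_j$.

(ii) Some integrality argument is unavoidable. For $k=1$ and $d=0$, Theorem 1(iii) says that $v(\mathrm P)=v(\bar{\mathrm P})$, which is the integrality theorem for weighted bipartite matching.

(iii) Without further restrictions on the costs, the factor $k$ in Theorem 2 is exact. This follows from the standard gap example for capacitated location (see [10]). Let $n=k+1$, $m=2$, $c_{i0}=k$, $c_{i1}=c_{i2}=0$, and $d=(0,k)$, so that (2) holds. Every network costs at least $k$. Now take $y=(1,1/k)$ and $x_{11}=1$, and for $i\ge2$ take $x_{i1}=1-1/k$ and $x_{i2}=1/k$, with all other entries zero. This point of $Q$ costs $1$ and satisfies $x_{ij}\le y_j$ and $x_{jj}=y_j$. Hence $\underline z\le1$, even if the $\beta_{jj}$ may be negative.

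## APPENDIX A (THE RUNNING TIME)

Nothing above depends on this appendix. It recovers the time bound of [7, Theorem 1] without quoting an algorithm. The method is the Hungarian method [5] with prices on the sites only, in the manner of Dinitz and Kronrod [3], and no novelty is claimed for it.

**Proposition 2.** For any real $\beta$, PR($\beta$) can be carried out in $O(n^2m)$ arithmetic operations and comparisons, with $\bar y$ given by (1).

*Proof.* Give each site a price $\sigma_j$, starting from $\sigma_0=0$ and $\sigma_j=\max\{0,\bar d_j\}/k$ for $j\ge1$. Call a site *best* for $T_i$ if it minimizes $\bar c_{ij}+\sigma_j$. Connect each terminal to a best site, ignoring capacities. Let $n_j$ be the current number of terminals at $C_j$, and call $C_j$ *full* if $j\ge1$ and $n_j\ge k$. While $n_r>k$ for some $r\ge1$, perform the following round.

1. Put $S=\{r\}$.
2. Raise all prices in $S$ by the smallest $\delta\ge0$ for which some terminal $T_i$, connected to a site $C_j$ with $j\in S$, has a best site $C_l$ with $l\notin S$. Record the move of $T_i$ from $C_j$ to $C_l$, and add $l$ to $S$. If $C_l$ is full, repeat this step.
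3. The recorded moves form a tree directed away from $r$. Perform those on the path from $r$ to the last index $l$.

Whenever prices rise, all sites in $S$ are full. In particular $0\notin S$, so $\delta$ exists. By the choice of $\delta$, every terminal stays at a best site. A recorded move continues to lead to a best site, because the prices at its two ends rise together.

The moves in Step 3 leave distinct sites, so they involve distinct terminals. They lower $n_r$ by one, raise $n_l$ by one at a site that was not full, and change no other load. Thus full sites stay full, and a site that is not full still has its initial price. Also $\sum_{j\ge1}\max\{0,n_j-k\}$ falls by one, so there are at most $n$ rounds.

Within a round, Step 2 is executed at most $n$ times, since full sites are nonempty. For each $l\notin S$, store the minimum of $(\bar c_{il}+\sigma_l)-(\bar c_{ij}+\sigma_j)$ over the terminals $T_i$ at sites $C_j$ with $j\in S$, together with a terminal attaining it. Then $\delta$ is the least stored value. The updates take $O(m)$ operations for each raise, and $O(m)$ for each terminal whose site enters $S$. A round therefore takes $O(nm)$ operations.

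Let $x$ be the final assignment and define $\bar y$ by (1). Then $(x,\bar y)$ is a grid point. Since $\sigma_0=0$, $\sigma_j\ge0$, and $k\sigma_j\ge\bar d_j$, every $(x',y')\in Q$ satisfies

$$
\begin{aligned}
\bar cx'+\bar dy'
&\ge\sum_{i=1}^n\sum_{j=0}^m(\bar c_{ij}+\sigma_j)x'_{ij}+\sum_{j=1}^m(\bar d_j-k\sigma_j)y'_j\\
&\ge\sum_{i=1}^n\min_{0\le j\le m}(\bar c_{ij}+\sigma_j)+\sum_{j=1}^m(\bar d_j-k\sigma_j).
\end{aligned}
$$

As $x$ uses only best sites, both inequalities are equalities at $(x,\bar y)$ provided that

$$
\sigma_j(k\bar y_j-n_j)=0\quad\text{and}\quad(k\sigma_j-\bar d_j)(1-\bar y_j)=0,\qquad 1\le j\le m.
$$

If $C_j$ is full, these hold because $n_j=k$ and $\bar y_j=1$. Otherwise $\sigma_j$ has its initial value. Then either $k\sigma_j=\bar d_j$ and $k\bar y_j=n_j$, or $\sigma_j=0$ and $\bar y_j=1$. Hence $(x,\bar y)$ minimizes $L_\beta$ over $Q$. ∎
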